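\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Trade-off Between Age of Information and Feedback Rate in Large-Scale Status Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider generate-at-will status update systems with heterogeneous service times and independent packet drops, in which the scheduler learns about drops only through a noiseless link of $R$ bits per unit time from the monitor. We derive a convex program whose value $\Lambda(R)$ lower bounds the weighted sum age of information (AoI) of every scheduler and every feedback code. With shared randomness, and with service time moments and success probabilities in fixed ranges, we achieve $(1+\varepsilon)\Lambda(R)+O(\varepsilon^{-5})$ for any number of sources and any weights. This determines the optimum AoI of such systems to first order in the large-scale limit, at every feedback rate between open-loop and closed-loop operation. The optimum obeys a square root law in which feedback enters through one single-source function. We give a closed form that approximates this function within a universal constant factor and becomes exact, uniformly in the drop probability, as closed-loop performance is approached. We also find the rate at which closed-loop performance is reached.
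\end{abstract}

\section{Introduction}
Remote monitoring applications increasingly rely on thousands of information sources that share one unreliable channel. In a generate-at-will (GAW) system, a scheduler selects a source, which then sends a fresh sample to a monitor. Freshness is measured by the age of information (AoI) $\Delta_n(t)$, the time elapsed since the generation of the newest source-$n$ packet at the monitor \cite{kaul,survey}. The weighted sum of the mean ages is called the system AoI.

Two kinds of schedulers have been studied extensively. Closed-loop schedulers, such as the max-weight and Whittle index policies, learn the outcome of every transmission \cite{kadota,maatouk}. Open-loop schedulers learn none. Akar, Liyanaarachchi and Ulukus \cite{akar,massive} designed open-loop cyclic schedulers for large systems with heterogeneous service times and drop probabilities $p_n$. Their design revolves around the squared coefficient of variation (scov) $\tilde c_n$ of the time between source-$n$ deliveries, which is about $p_n$ for evenly spread transmissions. With acknowledgments, a large system can drive $\tilde c_n$ to zero. Feedback is therefore worth a factor $1+p_n$ in the AoI of source-$n$.

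In this paper, we ask how many bits it takes to obtain a given part of this gain. The monitor has a link of $R$ bits per unit time to the scheduler and may use it in any way. It may acknowledge selected packets, report stale sources, or jointly compress the ages of all sources. We minimize the system AoI over the scheduler and the feedback code together.

The closest works on AoI treat the two ends of this range or a prescribed feedback signal. For unit service times, lower bounds are known with full feedback \cite{kadota} and without feedback \cite{eywa,zhu}. Imperfect and delayed acknowledgments are studied in \cite{zhu,banerjee}. Joint encoding of acknowledgments for massive access is studied in \cite{kalor}, with reliability as the objective. Our single-source problem is a nonanticipative rate-distortion problem in the sense of \cite{gorbunov}. The use of such problems in rate-limited control, and the idea of attaining them by coding across parallel systems, come from \cite{tatikonda}; see also \cite{kostina}. Here, the parallel systems are heterogeneous and compete for one channel, and the feedback itself decides when each of them is next observed. Our code uses the Poisson functional representation of \cite{li}.

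We make three contributions. 1) For every system and every $R$, we prove a lower bound $\Lambda(R)$ on the system AoI. When the service time moments and success probabilities lie in fixed ranges, a scheduler with shared randomness attains it within a factor $1+\varepsilon$ plus a constant that does not depend on the number of sources (Theorem~\ref{thm:main}). 2) We show that the smallest scov attainable with $\rho$ feedback bits per transmission is approximated by the solution $\hat c$ of
\[
\rho=h(p)-(1-p+\hat c)\,h\Big(\frac{\hat c}{1-p+\hat c}\Big),
\]
where $h$ is the binary entropy function and $0\le\rho\le h(p)$. The approximation holds within a universal constant factor, and within a factor $1+o(1)$ as $\hat c\to0$, uniformly in $p$ (Theorem~\ref{thm:closed}). 3) We write $\Lambda(R)$ as a square root law and find the rate $R^*$ at which it reaches its closed-loop value. Below $R^*$, an optimal allocation fully acknowledges none of the unreliable sources (Corollary~\ref{cor:sqrt}).

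\section{System Model}\label{sec:model}
There are $N$ sources with weights $w_n>0$, $\sum_n w_n=1$. One packet is transmitted at a time, without preemption, and the channel may idle. A packet is generated when its transmission starts. Source-$n$ service times have mean $s_n>0$ and second moment $q_n<\infty$. A source-$n$ packet is dropped with probability $p_n<1$, and we write $u_n=1-p_n$. All service times and drops are independent.

The scheduler observes when transmissions start and end, but not whether they succeed. The monitor observes the transmissions and the outcomes of those that have ended. At each of the times $1/R,2/R,\ldots$, it delivers one bit to the scheduler. This bit may be any function of its observations so far. The two sides share a random seed that is independent of the service times and drops. For $R=0$, there is no feedback on drops, as in \cite{akar}.

With $\Delta_n(0)=0$, the system AoI is
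\[
\limsup_{T\to\infty}\frac1T\int_0^T\sum_{n=1}^N w_n\,\E[\Delta_n(t)]\,dt .
\]
Its infimum over all schedulers and feedback codes is denoted by $\Delta^*(R)$.

Logarithms are to base 2, and $\|X\|_k=(\E|X|^k)^{1/k}$. We use the increasing concave function
\[
\Gamma(x)=\log(1+x)+x\log(1+1/x)=(1+x)\,h\Big(\frac{x}{1+x}\Big),\qquad \Gamma'(x)=\log(1+1/x).
\]
It is the largest entropy of a random variable on $\{0,1,\ldots\}$ with mean $x$, and the geometric distribution attains it. In particular, $u\Gamma(p/u)=h(p)$ when $u=1-p$.

\section{Analytical Method}\label{sec:analysis}

\subsection{A Single-Source Problem}
Consider one source with drop probability $p$, and let $u=1-p$. Let $B_j=1$ if its $j$th transmission is dropped and $B_j=0$ otherwise. The \emph{gap} $g_j\ge0$ is the time between the starts of transmissions $j$ and $j+1$. The time $y_j$ from the start of the last successful transmission to the start of transmission $j+1$ satisfies
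\begin{equation}\label{eq:rec}
y_j=B_jy_{j-1}+g_j .
\end{equation}
We take $y_0=0$ unless stated otherwise.

A \emph{rule} is a joint distribution of i.i.d.\ Bernoulli$(p)$ outcomes and nonnegative gaps that is causal: for every $j$, the sequence $(B_i)_{i>j}$ is independent of the outcomes and gaps with indices up to $j$. For a rule with $J$ steps, write $\av{X}=\frac1J\sum_{j=1}^J\E[X_j]$. We call $\av{(y-1)^2}$ its \emph{distortion} and $I(B_1^J;g_1^J)$ its \emph{information}. Define
\begin{gather}
D_{p,J}(\rho)=\inf\big\{\av{(y-1)^2}:\ I(B_1^J;g_1^J)\le J\rho\big\},\label{eq:DJ}\\
D_p(\rho)=\sup_{J\ge1}D_{p,J}(\rho),\qquad \tilde c_p(\rho)=\frac{D_p(\rho)}{1-D_p(\rho)} .\label{eq:ctilde}
\end{gather}
A random variable $y$ with scov $c$ satisfies
\begin{equation}\label{eq:scale}
\min_{\lambda}\E[(\lambda y-1)^2]=\frac{c}{1+c}.
\end{equation}
Thus, $\tilde c_p(\rho)$ plays the role of the smallest scov attainable with $\rho$ bits per transmission. A mixture of rules is a rule, and mutual information is convex in the conditional distribution of the gaps. Hence, $D_{p,J}$ and $D_p$ are convex and nonincreasing.

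The first lemma applies \eqref{eq:DJ} to a random number of transmissions.

\begin{lemma}\label{lem:block}
Consider an infinite rule with an additional initial gap $g_0=y_0\ge0$, and let $I=I(B_1^\infty;g_0^\infty)$. Let $Z$ be a nonnegative integer random variable such that each event $\{Z>b\}$ is determined by $g_0^{bJ}$. If $\nu=J\E[Z]\in(0,\infty)$, then
\[
\E\sum_{j=1}^{JZ}(y_j-1)^2\ \ge\ \nu\,D_{p,J}(I/\nu).
\]
\end{lemma}
\begin{proof}
Block $b\ge0$ consists of the indices $bJ+1,\ldots,bJ+J$. Condition on $\mathcal H_b=(B_1^{bJ+1},g_0^{bJ})$. Replace the first gap of the block by $y_{bJ+1}$, and its first outcome by an independent dummy. The result is a $J$-step rule with the same values of $y_j$. Let $I_b$ be its information, which is a function of $\mathcal H_b$. The conditional expected cost of the block is at least $JD_{p,J}(I_b/J)$. By the chain rule,
\[
\sum_b\E[I_b]=\sum_b I\big(B_{bJ+2}^{bJ+J};g_{bJ+1}^{bJ+J}\,\big|\,\mathcal H_b\big)\le\sum_b I\big(B_{bJ+2}^{bJ+J};g_0^\infty\,\big|\,B_1^{bJ+1}\big)\le I .
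\]
Since $\mathcal H_b$ determines $\{Z>b\}$, we may sum the costs over $b<Z$ and apply Jensen's inequality.
\end{proof}

It is convenient to extend a rule to indices $j\le0$, with independent outcomes and zero gaps. Let $L_j=\min\{k\ge1:B_{j-k+1}=0\}$. Then $L_j$ is geometric with mean $1/u$, and
\begin{equation}\label{eq:L}
L_j=1+B_jL_{j-1},\qquad y_j=g_j+g_{j-1}+\cdots+g_{j-L_j+1}.
\end{equation}
The \emph{repetition} of a $J$-step rule applies it afresh to each successive block of $J$ outcomes, while $y_j$ continues to follow \eqref{eq:rec}.

\begin{lemma}\label{lem:finite}
We have $D_{p,J}\le D_{p,mJ}$ for all integers $m\ge1$, and the gaps in \eqref{eq:DJ} may be restricted to $[0,1]$. For all $\rho$, $J$ and $Q$, there is a $J$-step rule with gaps in $\{0,1/Q,\ldots,1\}$ and information at most $J\rho$ whose repetition, over any number of blocks, has distortion at most
\[
\Big(\sqrt{D_{p,J}(\rho)}+\frac{2}{uQ}+\sqrt{\frac{6}{u^3J}}\Big)^2 .
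\]
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:block} with $Z=m$. Applying a fixed function to each gap preserves causality and does not increase the information. Replacing each $g_j$ by $\min\{g_j,1\}$ can only lower the $y_j$, and a value that is lowered stays at least $1$. So the distortion does not increase.

Rounding the gaps down to multiples of $1/Q$ changes $y_j$ by at most $L_j/Q$, and $\|L_j\|_2\le\sqrt2/u$. Under repetition, the carry-over from earlier blocks adds at most $L\mathbf 1\{L>i\}$ to the $i$th value of $y$ in a block. Moreover, $\sum_{i\ge1}\E[L^2\mathbf 1\{L>i\}]\le\E[L^3]\le6/u^3$. Start from a nearly optimal rule in \eqref{eq:DJ} and apply the triangle inequality.
\end{proof}

With gaps in $\{0,1/Q,\ldots,1\}$, problem \eqref{eq:DJ} is a finite-dimensional convex program. Since $D_{p,J'}\le D_{p,JJ'}$ for all $J'$, the proof above shows that the square root of its value is within $2/(uQ)+\sqrt{6/(u^3J)}$ of $\sqrt{D_p(\rho)}$. Hence, $\tilde c_p$ can be computed to any accuracy.

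\subsection{Information About the Last Delivery}
What the gaps reveal about $L_j$ decays by the factor $p$ at each transmission. This limits how much information can accumulate.

\begin{lemma}\label{lem:stock}
Consider a $J$-step rule with information at most $J\rho$. Let $j$ be uniform on $\{1,\ldots,J\}$ and independent of the rule, and set $L=L_j$ and $V=(j,g_1^j)$. Then $I(L;V)\le\rho/u$.
\end{lemma}
\begin{proof}
Let $i_j=I(L_j;g_1^j)$ and $i_0=0$. By \eqref{eq:L} and causality, $L_j$ is the output of an erasure channel with input $L_{j-1}$ and erasure probability $u$. Hence, $I(L_j;g_1^{j-1})=p\,i_{j-1}$, and
\[
i_j\le p\,i_{j-1}+I(B_1^J;g_j\mid g_1^{j-1}).
\]
Summing over $j$ gives $u\sum_j i_j\le J\rho$. All $L_j$ have the same distribution, so $I(L;V)=\frac1J\sum_ji_j$.
\end{proof}

\begin{lemma}\label{lem:low}
The function $D_p$ is continuous on $[0,\infty)$ and vanishes for $\rho\ge h(p)$. Moreover,
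\begin{equation}\label{eq:low}
D_p(0)=\frac{p}{1+p},\qquad D_p(\rho)\ge\frac{p}{1+p}-\frac{12\rho}{u^3}.
\end{equation}
In particular, $\tilde c_p(0)=p$.
\end{lemma}
\begin{proof}
The rule $g_1=1$, $g_j=1-B_j$ for $j\ge2$, has zero distortion and uses at most $h(p)$ bits per step. The constant gap $g^\circ=u/(1+p)$ uses no information and has limiting distortion $\E[(g^\circ L-1)^2]=p/(1+p)$. By Lemma~\ref{lem:finite}, $D_p(0)\le p/(1+p)$.

For the lower bound, take a $J$-step rule with gaps in $[0,1]$ and information at most $J\rho$. We let $J\to\infty$ and omit boundary terms of order $1/J$. Put
\[
z_j=g_j-g^\circ,\qquad e_j=y_j-g^\circ L_j=\sum_{k\ge0}z_{j-k}\mathbf 1\{L_j>k\}.
\]
The event $\{L_j>k\}$ has probability $p^k$ and is independent of $(z_{j-k},L_{j-k})$. On this event, $L_j=L_{j-k}+k$. Therefore,
\[
\av{(g^\circ L-1)e}=\sum_{k\ge0}p^k\av{z\,(g^\circ(L+k)-1)}=\frac{\av{z\,(L-1/u)}}{1+p}.
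\]
Also, $z_j=e_j-B_je_{j-1}$ gives $\av{e^2}\ge\av{z^2}/4$. Let $m=\E[L\mid V]-1/u$. Since $z$ is a function of $V$ and $|z|\le1$,
\begin{equation}\label{eq:pert}
\av{(y-1)^2}\ \ge\ \frac{p}{1+p}+\E\Big[\frac{z^2}{4}-2|z||m|\Big]\ \ge\ \frac{p}{1+p}-\E\big[\min\{4m^2,2|m|\}\big].
\end{equation}

For $|\lambda|\le u/2$, we have $\E[e^{\lambda L}]=u/(e^{-\lambda}-p)\le1/(1-\lambda/u)$, so $\ln\E[e^{\lambda(L-1/u)}]\le\lambda^2/u^2$. By the variational formula for divergence, the divergence in nats of the distribution of $L$ given $V$ from that of $L$ is at least
\[
\max_{|\lambda|\le u/2}\Big(\lambda m-\frac{\lambda^2}{u^2}\Big)\ \ge\ \frac14\min\{u^2m^2,u|m|\}\ \ge\ \frac{u^2}{16}\min\{4m^2,2|m|\}.
\]
Its mean is at most $\rho\ln2/u$ by Lemma~\ref{lem:stock}. Since $16\ln2<12$, \eqref{eq:pert} gives \eqref{eq:low}. This proves continuity at $0$, and convexity gives continuity elsewhere.
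\end{proof}

\subsection{A Closed-Form Approximation}
For $0<p<1$ and $0\le\rho\le h(p)$, define $\hat c_p(\rho)\in[0,p]$ by
\begin{equation}\label{eq:chat}
u\,\Gamma\big(\hat c_p(\rho)/u\big)=h(p)-\rho .
\end{equation}
It agrees with $\tilde c_p$ at $\rho=0$ and at $\rho=h(p)$.

\begin{theorem}\label{thm:closed}
For every $\eta>0$, there is $c_\eta>0$ such that, for all $0<p<1$ and $0\le\rho\le h(p)$,
\[
\min\{\tilde c_p(\rho),\hat c_p(\rho)\}\le c_\eta\quad\Longrightarrow\quad|\tilde c_p(\rho)-\hat c_p(\rho)|\le\eta\,\hat c_p(\rho).
\]
Consequently, $\hat c_p(\rho)/C_0\le\tilde c_p(\rho)\le C_0\,\hat c_p(\rho)$ for all such $p$ and $\rho$, with a universal constant $C_0$.
\end{theorem}
\begin{proof}
Write $\tilde c=\tilde c_p(\rho)$, $\hat c=\hat c_p(\rho)$ and $\delta=h(p)-\rho$. Fix $a\in(0,1/10]$. Below, ``small'' means less than a positive number that depends only on $a$.

\emph{Upper bound.} Suppose that an infinite rule has limiting information at most $\rho$ per step and that $y$ has steady-state scov $c$. Then $\tilde c\le c$, by \eqref{eq:scale} and Lemmas~\ref{lem:finite} and~\ref{lem:low}. We use two such rules.

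The first rule \emph{overlooks drops}. Each drop is overlooked independently with probability $\hat c/p$. The gap is $1$ after a success or an overlooked drop, and $0$ otherwise. Then $H(B_j\mid g_j)=u\Gamma(\hat c/u)$, so the information per step is $\rho$. In steady state, $y$ is geometric on $\{1,2,\ldots\}$ with success probability $u/(u+\hat c)$. Hence,
\begin{equation}\label{eq:rule1}
\tilde c\le\frac{\hat c}{u+\hat c}.
\end{equation}

The second rule \emph{acknowledges late}, with a geometric delay similar to the noise in a timing channel \cite{bits}. Fix $c>0$ and let $d=c/u$. If $B_jy_{j-1}=0$, set $g_j=1$ with probability $1/(1+d)$. In all other cases, set $g_j=0$. The unit gaps form a renewal process. A cycle has on average $1/u$ steps with $y=1$ and $d$ steps with $y=0$, so the scov of $y$ is $c$.

The cycle length minus one has mean $p/u+d$, so its entropy is at most $\Gamma(p/u+d)$. Given the outcomes, a cycle contains on average $1+d$ coin tosses, whose total entropy is $\Gamma(d)$. The limiting information per step is therefore at most
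\begin{equation}\label{eq:rule2}
\frac{u}{1+c}\Big[\Gamma\Big(\frac{p+c}{u}\Big)-\Gamma\Big(\frac cu\Big)\Big]\ \le\ h(p)-u\Gamma\Big(\frac cu\Big)+c\log\frac1p ,
\end{equation}
where we used the concavity of $\Gamma$ and $\Gamma'(p/u)=\log(1/p)$.

Suppose $p\ge a$ and $\hat c>0$, and take $c=(1+a)\hat c$. By concavity,
\[
u\Gamma(c/u)-u\Gamma(\hat c/u)\ge a\hat c\log(1+u/c)\ge a\hat c\,u\log(1+1/c).
\]
On the other hand, $c\log(1/p)\le2\hat c\,u\log(e)/a$. Thus, the right side of \eqref{eq:rule2} is at most $\rho$ when $\hat c$ is small. If $p<a$ or $\hat c=0$, we use \eqref{eq:rule1} instead. In all cases,
\begin{equation}\label{eq:up}
\tilde c\le\hat c/(1-a)\quad\text{whenever $\hat c$ is small.}
\end{equation}

\emph{Lower bound.} Let $D>D_p(\rho)$ be small. For each $J$, take a rule with information at most $J\rho$ and distortion at most $D$. We let $J\to\infty$ and omit the terms that vanish in this limit. We bound $\delta$ in two ways.

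First, $y_{j-1}$ is a function of the earlier outcomes and gaps, so
\[
J\delta\le H(B_1^J\mid g_1^J)\le\sum_jH(B_j\mid y_{j-1},g_j).
\]
Given $(y_{j-1},g_j)$, the two candidates for $y_j$ are $g_j$ and $y_{j-1}+g_j$. Call the pair \emph{clear} if $y_{j-1}$ and one of the candidates are both within $a$ of $1$. If the pair is not clear, then $y_{j-1}$ or $y_j$ is farther than $a$ from $1$. This has average probability at most $2D/a^2$. If the pair is clear, guess the outcome whose candidate is within $a$ of $1$. A wrong guess implies $|y_j-1|\ge1-2a$, which has average probability at most $D/(1-2a)^2\le(1+6a)D$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\delta\le h\big((1+6a)D\big)+2D/a^2 .
\end{equation}

Second, Lemma~\ref{lem:stock} and $H(L)=h(p)/u$ give $\delta/u\le H(L\mid V)$. For the random index $j$ of that lemma, let $\mathcal G=\{|y_j-1|\le a\}$ and $\theta=\Prob(\mathcal G^c)\le D/a^2$. Define the function of $V$
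\[
\hat L=\min\{k:\ g_j+\cdots+g_{j-k+1}\ge1-a\}.
\]
On $\mathcal G$, we have $\hat L\le L$, and $y_{j-k}\le2a$ for every $k$ with $\hat L\le k<L$. The event $\{L_j>k\}$ is independent of $y_{j-k}$. Therefore,
\[
\E[(L-\hat L)\mathbf 1_{\mathcal G}]\le\sum_{k\ge1}p^k\,\Prob(y_{j-k}\le2a)\le\frac{D}{u(1-2a)^2}.
\]
For small $D$, it follows that $\E[L-\hat L\mid\mathcal G]\le x$, where $x=(1+6a)D/u$. Hence, $H(L\mid V,\mathcal G)\le\Gamma(x)$.

On $\mathcal G^c$, we use $\E[L\mid\mathcal G^c]\le1/(u\theta)$ and $\Gamma(x)\ge\log(D/u)$ to obtain
\[
H(L\mid\mathcal G^c)\le\log\frac{e}{u\theta}\le\Gamma(x)+\log\frac{e}{\theta D}.
\]
The indicator of $\mathcal G$ has entropy at most $\theta\log(e/\theta)$. The function $\theta\log(e^2/(\theta^2D))$ increases on $(0,1]$, so
\begin{equation}\label{eq:geo}
\frac\delta u\le\Gamma(x)+\theta\log\frac{e^2}{\theta^2D}\le\Gamma(x)+\frac{3D}{a^2}\log\frac1D .
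\end{equation}

Now suppose that $\hat c>(1+7a)D$, and let $u_0=a^3/4$. If $u>u_0$, then
\[
\delta=u\Gamma(\hat c/u)\ge(1+7a)D\log\frac{u_0}{2D},
\]
which contradicts \eqref{eq:fano} for small $D$. If $u\le u_0$, then
\[
\frac\delta u-\Gamma(x)\ge\frac{aD}{u}\log\Big(1+\frac{u}{2D}\Big)\ge\frac{4D}{a^2}\log\Big(1+\frac{u_0}{2D}\Big),
\]
because the middle expression decreases in $u$. This contradicts \eqref{eq:geo} for small $D$. Letting $D$ decrease to $D_p(\rho)\le\tilde c$, we conclude that
\begin{equation}\label{eq:down}
\hat c\le(1+7a)\tilde c\quad\text{whenever $\tilde c$ is small.}
\end{equation}

By \eqref{eq:up} and \eqref{eq:down}, if either of $\tilde c$ and $\hat c$ is sufficiently small, then so is the other, and both inequalities hold. Since $a$ is arbitrary, the first claim follows. The second follows from the first with $\eta=1/2$, because $\tilde c,\hat c\le1$.
\end{proof}

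For fixed $p$, Theorem~\ref{thm:closed} shows that $\tilde c_p(\rho)>0$ for all $\rho<h(p)$, and that
\begin{equation}\label{eq:flat}
\tilde c_p(h(p)-\delta)\sim\frac{\delta}{\log(1/\delta)}\qquad\text{as }\delta\downarrow0 .
\end{equation}

\section{System AoI Optimization}\label{sec:opt}
Suppose that source-$n$ receives $f_n>0$ transmissions and $r_n\ge0$ feedback bits per unit time. Define
\begin{equation}\label{eq:Lambda}
\Lambda(R)=\min\Big\{\sum_{n=1}^N w_n\,\frac{1+\tilde c_{p_n}(r_n/f_n)}{2u_nf_n}\ :\ \sum_{n=1}^Ns_nf_n\le1,\ \ \sum_{n=1}^Nr_n\le R\Big\}.
\end{equation}
The $n$th term is $w_n/(2u_n)$ divided by $f_n(1-D_{p_n}(r_n/f_n))$. This denominator is the perspective of a positive concave function, so it is concave in $(f_n,r_n)$ and strictly increasing in $f_n$. Hence, \eqref{eq:Lambda} is a convex program.

\begin{theorem}\label{thm:main}
For every system of Section~\ref{sec:model} and every $R\ge0$, we have $\Delta^*(R)\ge\Lambda(R)$. If $s_n\ge s_{\min}>0$, $q_n\le q_{\max}$ and $u_n\ge u_{\min}>0$ for all $n$, then for every $\varepsilon\in(0,1]$,
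\[
\Delta^*(R)\le(1+\varepsilon)\Lambda(R)+C\varepsilon^{-5},
\]
where $C$ depends only on $s_{\min}$, $q_{\max}$ and $u_{\min}$.
\end{theorem}

By the Cauchy--Schwarz inequality, $\Lambda(R)\ge\frac12s_{\min}(\sum_n\sqrt{w_n})^2$. Under the stated bounds, $\Delta^*(R)/\Lambda(R)$ therefore tends to $1$, uniformly in $R$, whenever $\sum_n\sqrt{w_n}\to\infty$. This includes the case of comparable weights with $N\to\infty$. We first solve \eqref{eq:Lambda} and then prove the two parts of the theorem.

\subsection{The Square Root Law}
For a price $\beta\ge0$, measured in channel time per bit, define
\begin{equation}\label{eq:m}
m_n(\beta)=\min_{\rho\ge0}\frac{(s_n+\beta\rho)(1+\tilde c_{p_n}(\rho))}{u_n}.
\end{equation}
Let $\tau_n\propto\sqrt{w_ns_n/u_n}$ with $\sum_n\tau_n=1$. These are the utilizations that minimize the system peak AoI in \cite{akar}. Set
\[
R^*=\sum_n\tau_n\frac{h(p_n)}{s_n},\qquad \sigma^2=\sum_n\tau_n\Big(\frac{h(p_n)}{s_n}-R^*\Big)^2,\qquad\beta_0=24\max_n\frac{s_n}{u_n^3}.
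\]

\begin{corollary}\label{cor:sqrt}
For every system and every $R\ge0$,
\begin{equation}\label{eq:sqrt}
\Lambda(R)=\max_{0\le\beta\le\beta_0}\frac{\big(\sum_n\sqrt{w_nm_n(\beta)}\big)^2}{2(1+\beta R)} .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] $\Lambda(0)=\frac12\big(\sum_n\sqrt{w_ns_n(1+p_n)/u_n}\big)^2$, and $\Lambda(R)\ge\Lambda(0)/(1+\beta_0R)$.
\item[(b)] $\Lambda(R)$ equals the closed-loop value $\Lambda_\infty=\frac12\big(\sum_n\sqrt{w_ns_n/u_n}\big)^2$ if and only if $R\ge R^*$.
\item[(c)] If $R<R^*$, then every solution of \eqref{eq:Lambda} has $r_n/f_n<h(p_n)$ for all $n$ with $p_n>0$.
\item[(d)] For a fixed system with $\sigma>0$, $\Lambda(R^*-\delta)/\Lambda_\infty-1\sim\delta^2/\sigma^2$ as $\delta\downarrow0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $\rho_n=r_n/f_n$. Relax the two constraints of \eqref{eq:Lambda} to $\sum_nf_n(s_n+\beta\rho_n)\le1+\beta R$. By the Cauchy--Schwarz inequality, the relaxed minimum is the ratio in \eqref{eq:sqrt}, and every relaxed minimizer has each $\rho_n$ optimal in \eqref{eq:m}.

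For $R>0$, Slater's condition gives Lagrange multipliers for \eqref{eq:Lambda}. The multiplier of the first constraint is positive, since the objective strictly decreases in $f_n$. When $\beta$ is the second multiplier divided by the first, every solution of \eqref{eq:Lambda} also solves the relaxation.

By \eqref{eq:low}, $1+\tilde c_p(\rho)\ge(1+p)/(1+24\rho/u^3)$. Thus, $m_n(\beta)=s_n(1+p_n)/u_n$ for $\beta\ge\beta_0$. This covers $R=0$, restricts the maximum to $[0,\beta_0]$, and proves (a).

For (b), the value $\Lambda_\infty$ is attained exactly when $f_n=\tau_n/s_n$ and $\tilde c_{p_n}(\rho_n)=0$ for all $n$. By Theorem~\ref{thm:closed}, the latter condition means $\rho_n\ge h(p_n)$.

For (c), the optimal $\beta$ is positive, because $\beta=0$ gives $\Lambda_\infty$. By \eqref{eq:flat}, $\tilde c_p$ has zero derivative at $h(p)$. Hence, the minimizer in \eqref{eq:m} lies strictly below $h(p_n)$.

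For (d), let $h(p_n)-\delta_n$ be the minimizer in \eqref{eq:m}. Comparison with $\rho=h(p_n)$ gives $s_n\tilde c_{p_n}(h(p_n)-\delta_n)\le\beta\delta_n$. By \eqref{eq:flat}, $\delta_n$ is exponentially small in $1/\beta$. Thus, the ratio in \eqref{eq:sqrt}, divided by $\Lambda_\infty$, is at most
\[
\frac{\big(\sum_n\tau_n\sqrt{1+\beta h(p_n)/s_n}\big)^2}{1+\beta R},
\]
with equality up to $o(\beta^2)$ as $\beta\to0$. The numerator equals $1+\beta R^*-\beta^2\sigma^2/4+O(\beta^3)$. By Jensen's inequality, it is strictly below $1+\beta R^*$ for all $\beta>0$. For $R=R^*-\delta$, the maximizing $\beta$ is therefore $O(\delta)$, and maximizing $\beta\delta-\beta^2\sigma^2/4$ proves the claim.
\end{proof}

\subsection{The Lower Bound}
Fix a scheduler and a feedback code with finite system AoI, and a horizon $T$. Draw in advance an infinite sequence of outcomes and service times for each source, to be used by its successive transmissions.

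Consider source-$n$, and drop the index $n$ for now. Let $A$ be the number of its transmissions that start before $T$. Let $t_j$ be the start time of the $j$th one for $j\le A$, and let $t_j=T$ for $j>A$. Put $g_0=y_0=t_1$ and $g_j=t_{j+1}-t_j$. The outcome $B_{j+1}$ affects nothing before transmission $j+1$ starts, so this is a rule. Let $I_n=I(B_1^\infty;g_0^\infty)$.

Let $W$ consist of the random seed and all service times, and let $M$ be the feedback bits delivered by time $T$. The gaps of all sources are functions of $(W,M)$. The outcome sequences of the sources are independent of each other and of $W$. Hence,
\begin{equation}\label{eq:budget}
\sum_nI_n\le I(\text{all outcomes};W,M)\le H(M)\le RT,\qquad \sum_ns_n\E[A_n]\le T+O(\sqrt T).
\end{equation}
The second inequality is Wald's identity. Only the last transmission can extend beyond $T$, and its mean duration is at most $(\sum_nq_n\E[A_n])^{1/2}=O(\sqrt T)$.

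Let $\underline\Delta(t)\le\Delta(t)$ be the time since the latest start of a successful transmission, or since time $0$ if there is none. On $[0,T]$, this function consists of triangles whose bases are the values $y_j$ with $B_{j+1}=0$. Since $B_{j+1}$ is independent of $y_j$,
\begin{equation}\label{eq:area}
\E\int_0^T\underline\Delta(t)\,dt=\frac u2\sum_{j\ge0}\E[y_j^2],\qquad T=u\sum_{j\ge0}\E[y_j].
\end{equation}
The first quantity is $O(T)$, so $\E[y_0]$ and $\E[y_A]$ are $O(\sqrt T)$. Also, $\E\sum_{j>A}y_j=(p/u)\E[y_A]$. It follows that $\E\sum_{j=1}^Ay_j=T/u-O(\sqrt T)$.

Apply Lemma~\ref{lem:block} to the gaps multiplied by $\lambda>0$, with $Z=\lceil A/J\rceil$. This is allowed because $\{Z>b\}=\{g_0+\cdots+g_{bJ}<T\}$. With $\nu=J\E[Z]=\E[A]+O(J)$, expanding the square gives
\begin{equation}\label{eq:conv}
\frac{2\lambda^2}{u}\,\E\int_0^T\underline\Delta(t)\,dt-\frac{2\lambda T}{u}+\nu\big(1-D_{p,J}(I_n/\nu)\big)\ \ge\ -O(\sqrt T).
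\end{equation}

Let $T\to\infty$ along a sequence on which, for every $n$,
\[
\frac1T\,\E\int_0^T\underline\Delta_n(t)\,dt\to\alpha_n,\qquad\frac{\E[A_n]}{T}\to f_n,\qquad\frac{I_n}{T}\to r_n .
\]
Taking $\lambda$ small in \eqref{eq:conv} shows that $f_n>0$. By \eqref{eq:budget}, the pairs $(f_n,r_n)$ are feasible in \eqref{eq:Lambda}. For every $J$, every $\lambda>0$ and every $\rho>r_n/f_n$, we obtain
\[
2\lambda^2\alpha_n-2\lambda+u_nf_n\big(1-D_{p_n,J}(\rho)\big)\ge0 .
\]
This forces $\alpha_n>0$. Set $\lambda=1/(2\alpha_n)$, take the supremum over $J$, and let $\rho\downarrow r_n/f_n$ using Lemma~\ref{lem:low}. The result is
\[
\alpha_n\ge\frac{1+\tilde c_{p_n}(r_n/f_n)}{2u_nf_n}.
\]
The system AoI is at least $\sum_nw_n\alpha_n\ge\Lambda(R)$. This proves the first part of Theorem~\ref{thm:main}.

\subsection{A Scheduler That Attains the Bound}
The scheduler works in rounds. After each round, the monitor draws the next gaps of the sources that have just transmitted and describes them in one message. The following lemma, from the proof of the strong functional representation lemma in \cite{li}, does this without changing the distribution of the gaps.

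\begin{lemma}[\cite{li}]\label{lem:pfr}
Let $\pi\ll\mu$ be distributions on a finite set. An encoder that knows both can use shared randomness to choose an integer $K\ge1$ from which a decoder that knows only $\mu$ recovers a sample $X\sim\pi$. Moreover, $\E[K\mid X]\le1+\pi(X)/\mu(X)$.
\end{lemma}
\begin{proof}
The shared randomness is a unit-rate Poisson process $\zeta_1<\zeta_2<\cdots$ with i.i.d.\ marks $X_i\sim\mu$. Let $K$ minimize the score $\zeta_i\mu(X_i)/\pi(X_i)$, and let $X=X_K$. The lowest scores of the different marks $x$ are independent and exponential with rates $\pi(x)$. Hence, $X\sim\pi$, and the winning score $\Theta$ is a unit exponential variable independent of $X$. Given $(\Theta,X)$, the other points form a Poisson process of rate at most one. Thus, $\E[K-1\mid\Theta,X]\le\zeta_K=\Theta\pi(X)/\mu(X)$.
\end{proof}

In this subsection, implied constants depend only on $s_{\min}$, $q_{\max}$ and $u_{\min}$. It suffices to achieve $(1+O(\varepsilon))\Lambda(R)+O(\varepsilon^{-5})$ for small $\varepsilon$. Set
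\[
Q=\lceil1/\varepsilon\rceil,\qquad J=Q^2,\qquad\ell=\varepsilon^{-5}.
\]
Assume first that $R\ge\varepsilon$. Let $(f_n,r_n)$ solve \eqref{eq:Lambda}. We may take $\rho_n=r_n/f_n\le1$. Write $\tilde c_n=\tilde c_{p_n}(\rho_n)$.

For source-$n$, take the repeated rule of Lemma~\ref{lem:finite} at rate $\rho_n$. Let $\bar g_n$ be its mean gap, and let $y$ be the steady-state value of \eqref{eq:rec} at a uniformly chosen position in a block. The distortion is at most $D_{p_n}(\rho_n)+O(\varepsilon)\le\frac12+O(\varepsilon)$. From \eqref{eq:rec} and \eqref{eq:scale},
\begin{equation}\label{eq:mom}
\E[y]=\frac{\bar g_n}{u_n}\ge\frac15,\qquad\frac{\E[y^2]}{\E[y]^2}\le1+\tilde c_n+O(\varepsilon).
\end{equation}
Let $\pi_n$ be the distribution of the next gap given the outcomes and gaps so far in the current block. Let $\mu_n$ be its distribution given those gaps alone. The monitor knows both, and the scheduler knows $\mu_n$. Algorithm~\ref{alg:round} describes the system.

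\begin{algorithm}[h]
\caption{Round $k$ of the feedback-limited scheduler}
\label{alg:round}
\begin{algorithmic}
\STATE \textbf{Input:} The sets $\mathcal A_{k-1}$ and $\mathcal A_k$ of sources due in rounds $k-1$ and $k$.
\STATE \textbf{Step 1:} Each source in $\mathcal A_k$ transmits once, in any order.
\STATE \textbf{Step 2} (in parallel with Step 1)\textbf{:} The monitor applies Lemma~\ref{lem:pfr}, with fresh shared randomness, to $\pi=\prod_{n\in\mathcal A_{k-1}}\pi_n$ and $\mu=\prod_{n\in\mathcal A_{k-1}}\mu_n$. It sends $K$ with a prefix code of length at most $\log K+2\log(1+\log K)+1$ \cite{elias}.
\STATE \textbf{Step 3:} The scheduler decodes the gap $g$ of each $n\in\mathcal A_{k-1}$. Source-$n$ is next due $2+\lfloor g/(\bar g_nf_n\ell)\rfloor$ rounds after round $k-1$.
\STATE \textbf{Step 4:} The round ends once Steps 1--3 are complete and at least $\ell$ time units have passed.
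\end{algorithmic}
\end{algorithm}

A source waits at least two rounds between transmissions, so the scheduler knows $\mathcal A_{k+1}$ when round $k$ ends. The state of a source consists of its outcomes and gaps in the current block and the number of rounds until it is due. The gaps have exactly the product distribution $\pi$. Hence, the states of the sources are independent finite Markov chains indexed by rounds, each regenerating at the start of a block. We use the shared seed to start them in steady state, with a fictitious past. Let $\mathcal V$ denote all outcomes, gaps and messages. It is independent of the service times.

\emph{Duration of a round.} A source-$n$ block lasts at least $J/(f_n\ell)$ rounds on average. Therefore,
\begin{equation}\label{eq:due}
\Prob(n\in\mathcal A_k)\le f_n\ell,\qquad\E\sum_{n\in\mathcal A_k}s_n\le\ell,\qquad\E|\mathcal A_k|=O(\ell).
\end{equation}
Let $\iota_n=\log(\pi_n(g)/\mu_n(g))$ if a gap $g$ is drawn for source-$n$ in round $k$, and let $\iota_n=0$ otherwise. The sum of these terms over a block has mean $I(B_1^J;g_1^J)\le J\rho_n$. The renewal-reward theorem gives $\E[\iota_n]\le r_n\ell$.

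At each step of the rule, the log-ratio exceeds $x$ with probability at most $(Q+1)2^{-x}$, because this requires $\mu_n(g)<2^{-x}$. It is below $-x$ with probability at most $2^{-x}$. Renewal-reward thus also gives $\E|\iota_n|^i=O(f_n\ell\log^iQ)$ for $i=2,4$. The $\iota_n$ are independent, so $\iota=\sum_n\iota_n$ satisfies
\[
\E[\iota]\le R\ell,\qquad\E[\iota]=O(\ell),\qquad\|\iota-\E[\iota]\|_4=O(\sqrt\ell\log Q).
\]
By Lemma~\ref{lem:pfr} and Markov's inequality, $\Prob(\log K>\max\{\iota,0\}+1+x)\le2^{-x}$. The message length therefore exceeds $R\ell$ by at most a variable of $L^4$ norm $O(\sqrt\ell\log Q)$. Since $R\ge\varepsilon$, the time needed for Step 2 exceeds $\ell$ by at most a $\mathcal V$-measurable variable of $L^4$ norm $O(\sqrt\ell\,\varepsilon^{-1}\log Q)=O(\varepsilon\ell)$.

For Step 1, independence and \eqref{eq:due} show that $\sum_{n\in\mathcal A_k}s_n$ deviates from its mean by $O(\sqrt\ell)$ in $L^4$. Given $\mathcal V$, the total service time has variance at most $q_{\max}|\mathcal A_k|$. Consequently, the duration $\ell_k$ of round $k$ satisfies
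\begin{equation}\label{eq:dur}
\E[\ell_k^2\mid\mathcal V]^{1/2}\le\ell(1+\xi_k),\qquad\xi_k\ge0,\qquad\|\xi_k\|_4=O(\varepsilon),
\end{equation}
where $\xi_k$ is $\mathcal V$-measurable.

\emph{Age in rounds.} Let $Y$ be the number of rounds between consecutive source-$n$ successes in steady state. An outcome is independent of everything before it. Thus, $Y$ is distributed as $y/(\bar g_nf_n\ell)$ plus a term between $L$ and $2L$, with $L$ as in \eqref{eq:L}. By \eqref{eq:mom},
\[
\E[Y]\ge\frac{1}{u_nf_n\ell}+1,\qquad\E[Y^2]\le\frac{1+\tilde c_n+O(\varepsilon)}{(u_nf_n\ell)^2}+O\Big(\frac1{f_n\ell}+1\Big).
\]
Let $a_{n,k}\ge1$ be the number of rounds from the last source-$n$ success before round $k$ to round $k$. Then
\begin{equation}\label{eq:rounds}
\E[a_{n,k}]=\frac{\E[Y(Y+1)]}{2\E[Y]}\le\frac{1+\tilde c_n+O(\varepsilon)}{2u_nf_n\ell}+O(1).
\end{equation}
The gaps are at most $1$, so source-$n$ transmits at least once in every $M_n=O(1+1/(f_n\ell))$ rounds. Hence, $\Prob(a_{n,k}>i)\le p_n^{\lfloor i/M_n\rfloor}$, and $\sum_{i\ge0}\Prob(a_{n,k}\ge i)^{1/2}=O(M_n)$.

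\emph{System AoI.} During round $k$, we have $\Delta_n(t)\le\sum_{i=0}^{a_{n,k}}\ell_{k-i}$, where fictitious rounds have zero duration. By \eqref{eq:dur} and the Cauchy--Schwarz inequality, the expected area under $\Delta_n$ in this round is at most
\[
\ell^2\sum_{i\ge0}\E\big[(1+\xi_k)(1+\xi_{k-i})\mathbf 1\{a_{n,k}\ge i\}\big]\le\ell^2\big(1+\E[a_{n,k}]+O(\varepsilon M_n)\big).
\]
The interval $[0,T]$ meets at most $T/\ell+1$ rounds. By \eqref{eq:rounds}, the system AoI is therefore at most
\[
\sum_nw_n\Big(\frac{1+\tilde c_n+O(\varepsilon)}{2u_nf_n}+O(\ell)\Big)=(1+O(\varepsilon))\Lambda(R)+O(\varepsilon^{-5}).
\]

Finally, suppose that $R<\varepsilon$. Use the solution of \eqref{eq:Lambda} for $R=0$ with the constant gaps $u_n/(1+p_n)$, and send no messages. The same analysis gives $(1+O(\varepsilon))\Lambda(0)+O(\varepsilon^{-5})$. By Corollary~\ref{cor:sqrt}(a), $\Lambda(0)\le(1+O(\varepsilon))\Lambda(R)$. This completes the proof of Theorem~\ref{thm:main}.

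\section{Numerical Examples}
The following values are evaluations of the formulas above. In the first example, the sources are identical, with equal weights and unit service times. By symmetry and convexity, $\Lambda(R)=N(1+\tilde c_p(R))/(2u)$. We take $p=0.95$, the drop probability of the weakest source in the second example of \cite{akar}. Open-loop operation then costs a factor $1.95$, and closed-loop performance requires $R^*\approx0.286$ bits per transmission.

Table~\ref{tab:rates} lists the rates that suffice for three intermediate targets, according to the left side of \eqref{eq:rule2}. It also lists the rates used by time sharing between full feedback and no feedback, which attains the chord of $D_p$.

\begin{table}[h]
\centering
\caption{Feedback bits per transmission for identical sources with $p=0.95$, as $N\to\infty$}
\label{tab:rates}
\begin{tabular}{l|ccc}
System AoI relative to closed loop & $1.10$ & $1.25$ & $1.50$\\ \hline
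Late acknowledgments & $0.142$ & $0.087$ & $0.050$\\
Time sharing & $0.233$ & $0.169$ & $0.090$
\end{tabular}
\end{table}

The advantage over time sharing grows without bound as $p\to1$. Since $\Gamma'(x)\le\log(e)/x$, \eqref{eq:rule2} shows that $\log(1+p/c)$ bits per \emph{delivered} packet suffice to come within a factor $1+c$ of closed-loop performance. For fixed $c<1$, time sharing uses order $\log(1/u)$ bits per delivered packet.

In the second example, the weights are equal and the service times are one. Half of the sources have $p_n=0.1$, and the others have $p_n=0.5$. Corollary~\ref{cor:sqrt} gives $\Lambda(0)\approx1.006N$, $\Lambda_\infty\approx0.762N$ and $R^*\approx0.773$. At any fixed rate below $R^*$, every scheduler and feedback code exceeds $\Lambda_\infty$ by an amount proportional to $N$.

\section{Summary}
We have determined, to first order, the minimum system AoI of large-scale GAW systems at every feedback rate. The result assumes independent drops, parameters in fixed ranges, a noiseless feedback link from one monitor, and shared randomness. The open-loop scov $p_n$ is replaced by $\tilde c_{p_n}(\rho_n)$, and channel time and feedback bits are then allocated by a square root law. The function $\tilde c_p$ is computable to any accuracy, but we have no exact closed form for it at intermediate rates. Formula \eqref{eq:chat} is accurate within a universal factor and is asymptotically exact near closed-loop performance. Each message of the proposed scheduler concerns $O(\varepsilon^{-5})$ sources on average, however large $N$ is. Its code is a random code, and the design of a practical encoder remains open.

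\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{IEEE INFOCOM}, 2012.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, 2021.
\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.
\bibitem{maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~2, 2021.
\bibitem{akar} N.~Akar, S.~Liyanaarachchi, and S.~Ulukus, ``Scalable cyclic schedulers for age of information optimization in large-scale status update systems,'' arXiv:2401.04904, 2024.
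\bibitem{massive} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar, ``Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors,'' arXiv:2406.15541, 2024.
\bibitem{eywa} C.~Li, S.~Li, Q.~Liu, Y.~T. Hou, W.~Lou, and S.~Kompella, ``Eywa: A general approach for scheduler design in AoI optimization,'' in \emph{IEEE INFOCOM}, 2023.
\bibitem{zhu} Y.~Zhu, Y.-H. Lo, Y.~Lin, and Y.~Zhang, ``Age of information for constrained scheduling with imperfect feedback,'' arXiv:2512.02332, 2025.
\bibitem{banerjee} S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback,'' arXiv:2611.36546, 2026.
\bibitem{kalor} A.~E. Kal{\o}r, R.~Kotaba, and P.~Popovski, ``Common message acknowledgments: Massive ARQ protocols for wireless access,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~8, 2022.
\bibitem{gorbunov} A.~K. Gorbunov and M.~S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Inf. Transm.}, vol.~9, no.~3, 1973.
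\bibitem{tatikonda} S.~Tatikonda, A.~Sahai, and S.~Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{kostina} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, 2019.
\bibitem{li} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{bits} V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{elias} P.~Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.
\end{thebibliography}

\end{document}
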